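\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\begin{document}

\vspace*{0.9cm}
\begin{center}
{\bf A SHORT PROOF OF THE MODERATE DEVIATION THEOREM\\
FOR THE NEYMAN-PEARSON TEST OF UNIFORMITY\\
AGAINST SQUARE INTEGRABLE LOCAL ALTERNATIVES}

\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{0.3cm}
\begin{quotation}
{\small{\bf Abstract.} Consider testing uniformity against densities $1+\vartheta_na$, where $0<\vartheta_n\to0$ and $a$ is a fixed function of unit $L_2$ norm. We give a short proof that the normalized Neyman-Pearson statistic obeys the moderate deviation theorem at the levels $\sqrt n x_n>0$ whenever $nx_n^2\to\infty$ and $\limsup x_n/\vartheta_n\leqslant2$. This covers the main result of Inglot (2020), where the upper limit has to be less than $1/3$. The proof uses a comparison of two power series, Markov's inequality and the classical central limit theorem. We also show that no constant greater than 2 works for all such $a$.\\

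\noindent{\it Key words and phrases: Neyman-Pearson statistic, moderate deviations, local alternatives, testing for uniformity, central limit theorem.\\
MSC Subject Classification: 62G10, 60F10, 62G20.}}
\end{quotation}

\vspace{0.4cm}
\noindent{\bf 1. Introduction}\\

To compare two tests by the intermediate efficiency of Kallenberg (1983), one needs the logarithmic asymptotics of their null tail probabilities in the moderate deviation (MD) zone; see Inglot et al.\ (2019) for a recent account. This note concerns such asymptotics for the most powerful test of uniformity.

Let $X_1,\dots,X_n$ be independent observations which, under the null hypothesis, have the uniform distribution $P_0$ on $[0,1]$. The alternatives are probability densities $p_n=1+\vartheta_na$, where $\vartheta_n>0$, $\vartheta_n\to0$ and $a$ is a fixed function with
$$\int_0^1a(t)dt=0,\qquad\int_0^1a^2(t)dt=1.\eqno(1)$$
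These assumptions are in force throughout. All probabilities $P_0^n$ and expectations $E_0$ refer to the null hypothesis. Put $\ell_n=\log p_n$, let $e_{0n}$ and $\sigma_{0n}^2$ be the mean and the variance of $\ell_n(X_1)$, and write
$$Y_{ni}=\frac{\ell_n(X_i)-e_{0n}}{\sigma_{0n}},\qquad S_{n,m}=\sum_{i=1}^mY_{ni},\qquad V_n=\frac{S_{n,n}}{\sqrt n}.\eqno(2)$$
Thus $V_n$ is the normalized Neyman-Pearson statistic. The question is for which positive sequences $x_n\to0$ with $nx_n^2\to\infty$ one has the MD relation
$$\lim_{n\to\infty}\frac1{nx_n^2}\log P_0^n(V_n\geqslant\sqrt nx_n)=-\frac12.\eqno(3)$$

For bounded $a$ all such sequences are admissible (Inglot and Ledwina, 1996). For unbounded $a$, Inglot (2020, Theorem 2 and Corollary) proved (3) when $\limsup x_n/\vartheta_n<1/3$, and he showed by an example that some restriction is needed. His proof estimates all moments of $Y_{n1}$ in order to control the moment generating function and its first two derivatives. It then locates a suitable exponentially tilted distribution and applies Mogulskii's inequality. Earlier, Inglot (2019, Proposition 7) had obtained (3) for $2\delta\sigma_{0n}<x_n<2(1-\delta)\sigma_{0n}$, $\delta\in(0,1/2)$, by checking the assumptions of an MD theorem for triangular arrays due to Ermakov (2004). So the constant 2 below already appears in that paper. For likelihood ratios in general parametric families, under further moment conditions, see Ermakov (2026).

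Here we prove (3) directly for $\limsup x_n/\vartheta_n\leqslant2$ (Theorem 1 and Corollary). We need no truncation, no estimates of higher moments, no change of measure and no large or moderate deviation theorem. The upper estimate comes from a single pointwise inequality. It is a variant, with the exact constant, of the inequalities used to bound exponential moments of log-likelihood ratios by the Hellinger distance (cf.\ Wong and Shen, 1995, and Kaji, 2026). The lower estimate comes from cutting the sample into blocks and applying the central limit theorem to each of them, as de Acosta (1983) did for summands with a fixed distribution. As a by-product we obtain a stronger form of Inglot's counterexample, which shows that over the class (1) the constant 2 is optimal (Theorem 2). The results are stated in Section 2 and proved in Section 3.\\

\vspace{2mm}
\noindent{\bf 2. Moderate deviations of $V_n$}\\

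The only preliminary fact we need is the following.\\

{\bf Proposition 1.} {\it We have $\sigma_{0n}/\vartheta_n\to1$. Moreover, for any integers $m_n\leqslant n$ with $m_n\to\infty$, the variables $S_{n,m_n}/\sqrt{m_n}$ converge in distribution to $N(0,1)$.}\\

The two halves of (3) hold under different conditions, so we state them separately.\\

{\bf Theorem 1.} {\it Let $a$ satisfy (1) and let $x_n$ be positive with $nx_n^2\to\infty$.\\
(i)\quad If $\limsup_{n\to\infty}x_n/\vartheta_n\leqslant2$, then
$$\limsup_{n\to\infty}\frac1{nx_n^2}\log P_0^n(V_n\geqslant\sqrt nx_n)\leqslant-\frac12.$$
(ii)\quad If $x_n\to0$, then}
$$\liminf_{n\to\infty}\frac1{nx_n^2}\log P_0^n(V_n\geqslant\sqrt nx_n)\geqslant-\frac12.$$

\vspace{2mm}
The condition in (i) forces $x_n\to0$, and the two parts combine as follows.\\

{\bf Corollary.} {\it If $a$ satisfies (1), then (3) holds for all positive $x_n$ with $nx_n^2\to\infty$ and $\limsup_{n\to\infty}x_n/\vartheta_n\leqslant2$.}\\

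{\bf Remark 1.} Theorem 2 of Inglot (2020) asserts the estimate in (i) for $x_n\leqslant(1-\delta)\sigma_{0n}$ and the estimate in (ii) for $x_n\leqslant(1-\delta)\sigma_{0n}/3$, where $\delta>0$ and $nx_n^2\to\infty$. Since $\sigma_{0n}/\vartheta_n\to1$, both assertions, and with them his Corollary, are contained in Theorem 1.\\

The rest of this section concerns sharpness and is not needed for Theorem 1. Following Inglot (2020), for $r\in(0,1/2)$ take
$$a_r(t)=\frac{\sqrt{1-2r}}{r}\left((1-r)t^{-r}-1\right).$$
This function satisfies (1) and $a_r>-1$.\\

{\bf Theorem 2.} {\it Let $a=a_r$ and $n\vartheta_n^2\to\infty$. If positive $x_n$ satisfy
$$\frac{\vartheta_n}{rx_n}\to\gamma\in[0,1)\qquad\mbox{and}\qquad\frac{\log\vartheta_n}{nx_n^2}\to0,$$
then
$$\liminf_{n\to\infty}\frac1{nx_n^2}\log P_0^n(V_n\geqslant\sqrt nx_n)\geqslant-\frac12+\frac{(1-\gamma)^2}2.\eqno(4)$$
In particular (3) fails, and for $\gamma=0$ the limit in (3) equals $0$.}\\

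{\bf Remark 2.} Given $c>2$, choose $r\in(1/c,1/2)$, $\vartheta_n=n^{-1/4}$ and $x_n=c\vartheta_n$. Theorem 2 applies with $\gamma=1/(rc)$. Hence 2 cannot be replaced by $c$ in Theorem 1(i) or in the Corollary.\\

{\bf Remark 3.} Suppose $n\vartheta_n^2\to\infty$ and $x_n/\vartheta_n^q\to\infty$ for some $q<r$. As $q<1/2$, we have $\vartheta_n/x_n\to0$ and $nx_n^2\geqslant\vartheta_n^{2q-2}\geqslant1/\vartheta_n$ for large $n$. So Theorem 2 applies with $\gamma=0$. This gives Theorem 3 of Inglot (2020) without its assumption $x_n^{(r-q)/q}\log\vartheta_n\to0$.\\

\vspace{2mm}
\noindent{\bf 3. Proofs}\\

Since the $p_n$ are densities, $a\geqslant-b$ a.e.\ for some constant $b>0$. We consider only $n$ so large that $b\vartheta_n\leqslant1/2$, and put $\tau_n=\vartheta_n/(1-b\vartheta_n)$. Then $\tau_n/\vartheta_n\to1$ and
$$|\ell_n|\leqslant e^{|\ell_n|}-1=\frac{|p_n-1|}{\min\{1,p_n\}}\leqslant\tau_n|a|\quad\mbox{a.e.}\eqno(5)$$

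\vspace{2mm}
\noindent{\bf Proof of Proposition 1.} The functions $\ell_n/\vartheta_n$ tend to $a$ pointwise and, by (5), are dominated by $2|a|$. So they tend to $a$ in $L_2(0,1)$. By (1) this gives $e_{0n}/\vartheta_n\to0$ and $\sigma_{0n}/\vartheta_n\to1$, and therefore $Y_{n1}\to a(X_1)$ in mean square. The differences $Y_{ni}-a(X_i)$ are i.i.d.\ and centered, whence
$$E_0\left(\frac{S_{n,m_n}}{\sqrt{m_n}}-\frac1{\sqrt{m_n}}\sum_{i=1}^{m_n}a(X_i)\right)^2=E_0\left(Y_{n1}-a(X_1)\right)^2\to0.$$
It remains to apply the central limit theorem to the i.i.d.\ variables $a(X_i)$.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 1.}

{\it Part (i) (upper estimate).} If $0\leqslant s\leqslant2$ and $k\geqslant2$, then $s^{k-2}\leqslant2^{k-2}\leqslant(2^k-2)/2$. So for every real $u$
$$e^{su}-1-su\leqslant\sum_{k=2}^\infty\frac{s^k|u|^k}{k!}\leqslant\frac{s^2}2\sum_{k=2}^\infty\frac{(2^k-2)|u|^k}{k!}=\frac{s^2}2\left(e^{|u|}-1\right)^2.\eqno(6)$$
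Using $\log z\leqslant z-1$, and then (6), (5) and (1), we get
$$\log E_0e^{s\ell_n(X_1)}-se_{0n}\leqslant\int_0^1\left(e^{s\ell_n}-1-s\ell_n\right)dt\leqslant\frac{s^2\tau_n^2}2.$$
Markov's inequality for $\exp\{s\sigma_{0n}S_{n,n}\}$ now yields
$$P_0^n(V_n\geqslant\sqrt nx_n)\leqslant\exp\left\{-ns\sigma_{0n}x_n+\frac{ns^2\tau_n^2}2\right\},\qquad0\leqslant s\leqslant2.$$
Take $s=s_n=\min\{2,x_n/\vartheta_n\}$. By the assumption, $s_n\vartheta_n/x_n\to1$. Thus both $s_n\sigma_{0n}$ and $s_n\tau_n$ equal $x_n(1+o(1))$, and the exponent is $-nx_n^2(1/2+o(1))$.

\vspace{2mm}
{\it Part (ii) (lower estimate).} Fix $K>0$ and split $\{1,\dots,n\}$ into $k_n=\lceil nx_n^2/K^2\rceil$ blocks, each of size $\lfloor n/k_n\rfloor$ or $\lceil n/k_n\rceil$. As $nx_n^2\to\infty$ and $x_n\to0$, both sizes equal $K^2x_n^{-2}(1+o(1))$. Let $m_n$ be the size $m$ for which $P_0^n(S_{n,m}\geqslant mx_n)$ is the smaller. If the average of the $Y_{ni}$ over every block is at least $x_n$, then $V_n\geqslant\sqrt nx_n$. Hence, by independence,
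$$P_0^n(V_n\geqslant\sqrt nx_n)\geqslant\left[P_0^n\left(\frac{S_{n,m_n}}{\sqrt{m_n}}\geqslant\sqrt{m_n}\,x_n\right)\right]^{k_n}.$$
Here $m_n\to\infty$ and $\sqrt{m_n}\,x_n\to K$. By Proposition 1 the probability in brackets tends to $1-\Phi(K)$, where $\Phi$ is the standard normal distribution function. Therefore
$$\liminf_{n\to\infty}\frac1{nx_n^2}\log P_0^n(V_n\geqslant\sqrt nx_n)\geqslant\frac{\log(1-\Phi(K))}{K^2}.$$
Since $1-\Phi(K)\geqslant(2\pi)^{-1/2}e^{-(K+1)^2/2}$, letting $K\to\infty$ proves (ii).\hfill$\Box$\\

\noindent{\bf Proof of Theorem 2.} As is customary for heavy tails (cf.\ Nagaev, 1979), we let a single observation supply a part of the deviation. Put $y_n=\vartheta_n/r$ and $z_n=nx_n-(n-1)y_n$. Then $y_n/x_n\to\gamma$, $z_n/(nx_n)\to1-\gamma>0$ and
$$P_0^n(V_n\geqslant\sqrt nx_n)\geqslant P_0^n(S_{n,n-1}\geqslant(n-1)y_n)\,P_0^n(Y_{nn}\geqslant z_n).\eqno(7)$$
Theorem 1(ii), applied to the shifted sequences $\vartheta_{n+1}$ and $y_{n+1}$, shows that the logarithm of the first factor is at least
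$$-ny_n^2\left(1/2+o(1)\right)=-nx_n^2\left(\gamma^2/2+o(1)\right).$$

For the second factor, note that $e_{0n}\leqslant\int_0^1(p_n-1)dt=0$. Also $p_n(t)\geqslant c_r\vartheta_nt^{-r}$ for large $n$, where $c_r=(1-r)\sqrt{1-2r}/r$. So for large $n$
$$P_0^n(Y_{nn}\geqslant z_n)\geqslant P_0^n\left(c_r\vartheta_nX_n^{-r}\geqslant e^{\sigma_{0n}z_n}\right)=(c_r\vartheta_n)^{1/r}e^{-\sigma_{0n}z_n/r}.$$
By the assumptions and Proposition 1, the logarithm of the right-hand side is $-nx_n^2(\gamma(1-\gamma)+o(1))$. Inserting both estimates into (7) gives (4), because $\gamma^2/2+\gamma(1-\gamma)=1/2-(1-\gamma)^2/2$. For $\gamma=0$ the limit is $0$, since probabilities do not exceed 1.\hfill$\Box$\\

\vspace{2mm}
\noindent{\bf References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item de Acosta, A. (1983). A new proof of the Hartman-Wintner law of the iterated logarithm. {\it Ann. Probab.} {\bf 11}, 270--276.
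\item Ermakov, M. S. (2004). On asymptotically efficient statistical inference for moderate deviation probabilities. {\it Theory Probab. Appl.} {\bf 48}, 622--641.
\item Ermakov, M. S. (2026). Parametric statistical inference in the zone of moderate deviation probabilities. arXiv:2604.24736.
\item Inglot, T. (2019). Intermediate efficiency of tests under heavy-tailed alternatives. arXiv:1902.06622.
\item Inglot, T. (2020). Moderate deviation theorem for the Neyman-Pearson statistic in testing uniformity. arXiv:2003.11771.
\item Inglot, T. and Ledwina, T. (1996). Asymptotic optimality of data-driven Neyman's tests for uniformity. {\it Ann. Statist.} {\bf 24}, 1982--2019.
\item Inglot, T., Ledwina, T. and \'Cmiel, B. (2019). Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics. {\it ESAIM Probab. Stat.} {\bf 23}, 697--738.
\item Kaji, T. (2026). The Hellinger bounds on the Kullback-Leibler divergence and the Bernstein norm. arXiv:2601.17860.
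\item Kallenberg, W. C. M. (1983). Intermediate efficiency, theory and examples. {\it Ann. Statist.} {\bf 11}, 170--182.
\item Nagaev, S. V. (1979). Large deviations of sums of independent random variables. {\it Ann. Probab.} {\bf 7}, 745--789.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\it Ann. Statist.} {\bf 23}, 339--362.
\end{list}}

\end{document}
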